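# A Short Convergence Proof for Tensor Completion via Strassen–Ottaviani Flattening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of He, Hu, and Huang for their inexact augmented Lagrangian method with adaptive rank surrogates. For a positive regularization parameter and nonnegative surrogates with uniformly bounded subgradients, one telescoping inequality shows that the constraint residuals are summable. This yields both bounded iterates and feasible accumulation points. These points are Karush–Kuhn–Tucker (KKT) points if the parameters satisfy the original compactness condition and the subdifferential has a closed graph in the parameter and the matrix jointly. The joint condition is the one used in the original proof, and an example shows that semicontinuity in the parameter alone is insufficient. For finite surrogates that are also nondecreasing along rays, a second argument removes the descent test from the method.

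**Key words.** tensor completion, augmented Lagrangian method, global convergence, adaptive parameters

**MSC codes.** 15A69, 65K05, 90C26

## 1. Introduction

Color images and many other data sets are naturally stored as tensors, and often only some of their entries are available. Low-rank tensor completion fills in the rest, commonly by minimizing a surrogate for the rank of a matrix flattening. He, Hu, and Huang [8] introduced such a model for the Strassen–Ottaviani flattening. They solve it by an inexact augmented Lagrangian method (ALM) in which the surrogate may change at every iteration. Their main theorem [8, Theorem 4.7] asserts that, under two assumptions on the surrogates and their parameters, the iterates are bounded and accumulate only at KKT points.

The difficulty is boundedness of the primal iterates. Bounded subgradients give bounded multipliers, as in Lin, Chen, and Ma [11], so the residuals are summable whenever the penalty parameter grows geometrically. In [8], however, the penalty parameter grows only when the residual fails to contract. This rule is classical; see [2, 4, 5, 6] and references therein. Its analysis usually treats bounded and unbounded penalty parameters separately, and in the nonconvex case it usually concerns accumulation points that are assumed to exist; see, e.g., [4, section 3]. A feasible starting point gives further control [1].

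The proof in [8], the only one known to us, splits each increment of the augmented Lagrangian into three terms. It then partitions the iterations into blocks of constant penalty parameter and estimates a double geometric sum. Boundedness of the iterates follows by contradiction, and feasibility needs a separate argument with two cases.

We keep from [8] the multiplier bound and the idea of controlling the failure of descent by the residuals, whose summability is implicit in that double sum. Our contributions are the following.

- We prove the theorem (Theorem 3.3) from one inequality, (3.9), which holds whichever way the penalty test turns out. The three-term splitting, the blocks, the double sum, the argument by contradiction, and the separate feasibility analysis all disappear. No result of [8] and no convergence theorem is invoked.
- We make the semicontinuity hypothesis precise. Assumption 4.5 of [8] is worded as semicontinuity in the parameter at each matrix, whereas the proof there moves both at once. We assume the joint property for the KKT assertion only. Under the pointwise reading that assertion is false (Example 3.4).
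- For finite surrogates that are nondecreasing along rays, we show that the theorem holds without the descent test (Theorem 4.1). This covers all three classes of surrogates in [8, Theorem 5.8].

Section 2 collects definitions. Section 3 contains the model, the method, the proof, and the example. Section 4 treats concrete surrogates, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

Let $\mathbb E:=\mathbb R^{3m\times 3n}$. This space and its products carry the trace inner product and the Frobenius norm $\|\cdot\|$. The entrywise $l_1$-norm is $\|\cdot\|_1$, so $\|Z\|\le\|Z\|_1$. For $Y\in\mathbb E$, the vector $\sigma(Y)\in\mathbb R^p$, with $p:=3\min\{m,n\}$, lists the singular values from largest to smallest. The indicator function and the normal cone of a closed convex set $\mathsf P$ are $\delta_{\mathsf P}$ and $N_{\mathsf P}$.

### 2.2. Spectral functions

For $\mathbf w\in\mathbb R^p$ and $\varepsilon>0$, put

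$$\|Y\|_{\mathbf w,*}:=\sum_{i=1}^p w_i\sigma_i(Y),\qquad \|Y\|_{*,\varepsilon}:=\sum_{i=1}^p\frac{\sigma_i(Y)}{\sigma_i(Y)+\varepsilon}.$$

For $\mathbf w\ge0$ the first function is a *weighted nuclear norm* [7], and unit weights give the nuclear norm $\|\cdot\|_*$. The second is the *$\varepsilon$-sparsity index* [12].

### 2.3. Optimization techniques

Let $f$ be finite at $x$. A vector $h$ is a *regular subgradient* of $f$ at $x$ if

$$f(y)\ge f(x)+\langle h,y-x\rangle+o(\|y-x\|).$$

As in [8], the *subdifferential* $\partial f(x)$ consists of all limits of regular subgradients at points tending to $x$. It is empty where $f$ is infinite. For finite convex functions it is the usual subdifferential, and $\partial\delta_{\mathsf P}=N_{\mathsf P}$. Its graph is closed when $f$ is finite and continuous, and when $f=\delta_{\mathsf P}$.

If $f(x,y)=f_1(x)+f_2(y)+q(x,y)$ with $q$ continuously differentiable, then

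$$\partial f(x,y)\subseteq\partial f_1(x)\times\partial f_2(y)+\nabla q(x,y).\tag{2.1}$$

For regular subgradients this follows by varying one block at a time, and it passes to limits. Equality holds when $f_1$ and $f_2$ are finite convex functions or indicators of closed convex sets.

## 3. Tensor completion via Strassen–Ottaviani flattening

### 3.1. Formulation

A tensor in $\mathbb R^{3\times m\times n}$ with slices $X_1,X_2,X_3$ has the Strassen–Ottaviani flattening

$$\begin{bmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{bmatrix}\in\mathbb E.$$

The flattenings of the tensors that match the observed entries form a nonempty affine set $\mathsf P$. Let $\mathcal D:\mathbb E\to\mathbb E$ be the discrete cosine transformation, which is orthogonal. Let $\mathcal F_\mu:\mathbb E\to[0,\infty]$ be a family of rank surrogates, with $\mu$ in a metric space $\mathsf M$ of allowable parameters. Nonnegativity is a standing assumption in [8, section 4.3] as well.

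For $U=(Y,Z)$ and a regularization parameter $\lambda$, write

$$G_\mu(U):=\mathcal F_\mu(Y)+\lambda\|Z\|_1,\qquad \mathcal B(X):=(X,\mathcal D(X)).$$

The completion problem [8, (4.5)] is

$$\min\ G_\mu(U)+\delta_{\mathsf P}(X)\quad\text{s.t.}\quad \mathcal B(X)=U.\tag{3.1}$$

A feasible $(X,U)$ is a *KKT point* if there is a multiplier $\Lambda=(\Lambda_1,\Lambda_2)$ with

$$-\mathcal B^\top(\Lambda)\in N_{\mathsf P}(X),\qquad \Lambda\in\partial\mathcal F_\mu(Y)\times\lambda\partial\|Z\|_1.\tag{3.2}$$

This is [8, (4.6)] with $(S,W)=(-\Lambda_1,\Lambda_2)$.

### 3.2. Solution method

The augmented Lagrangian of (3.1) is

$$L_{\beta,\mu}(X,U;\Lambda):=G_\mu(U)+\delta_{\mathsf P}(X)+\langle\Lambda,\mathcal B(X)-U\rangle+\frac\beta2\|\mathcal B(X)-U\|^2.$$

We denote the residuals by $R^k:=\mathcal B(X^k)-U^k$ and their norms by $r_k:=\|R^k\|$.

**Algorithm 3.1 (inexact ALM [8, Algorithm 4.1]).**

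*Initialization:* Fix $\kappa>1$, $\gamma\in(0,1)$, and positive tolerances $\epsilon_k\to0$. Choose $X^0,U^0,\Lambda^1,\mu_0$ and $\beta_1>0$. For $k=1,2,\dots$, perform the following steps.

*Step 1:* Find $X^k\in\mathsf P$ and $U^k$, and obtain $\mu_k$ from $Y^k$, so that the descent test

$$L_{\beta_k,\mu_k}(X^k,U^k;\Lambda^k)\le L_{\beta_k,\mu_{k-1}}(X^{k-1},U^{k-1};\Lambda^k)\tag{3.3}$$

holds with a finite left-hand side, and

$$\operatorname{dist}\big(0,\partial L_{\beta_k,\mu_{k-1}}(X^k,U^k;\Lambda^k)\big)\le\epsilon_k.\tag{3.4}$$

*Step 2:* Set

$$\Lambda^{k+1}:=\Lambda^k+\beta_kR^k.\tag{3.5}$$

*Step 3:* Set

$$\beta_{k+1}:=\begin{cases}\beta_k&\text{if }r_k\le\gamma r_{k-1},\\ \kappa\beta_k&\text{otherwise.}\end{cases}\tag{3.6}$$

Finiteness in (3.3) is automatic for finite surrogates. It is tacit in [8], where these values are subtracted from one another. The test in (3.6) is written in [8] with a quotient of scaled multiplier increments, which equals $r_k/r_{k-1}$ by (3.5). That quotient is undefined when $k=1$ or $r_k=r_{k-1}=0$, and in those cases our proof allows either value of $\beta_{k+1}$.

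### 3.3. Convergence analysis

The following are Assumptions 4.5 and 4.6 of [8], with the semicontinuity condition in the form used there (cf. section 3.4).

**Assumption 3.1.**

(a) The sets $\partial\mathcal F_\mu(Y)$ are bounded uniformly in $\mu$ and $Y$.

(b) The mapping $(\mu,Y)\mapsto\partial\mathcal F_\mu(Y)$ has a closed graph.

**Assumption 3.2.** Along any subsequence on which $Y^k$ converges, $\mu_k$ has an accumulation point in $\mathsf M$.

**Theorem 3.3.** *Let $\lambda>0$, let Assumption 3.1(a) hold, and let $\{X^k,U^k,\Lambda^k\}$ be generated by Algorithm 3.1. Then this sequence is bounded and $\sum_k r_k<\infty$. If Assumptions 3.1(b) and 3.2 also hold, then every accumulation point of $\{X^k,U^k\}$ is a KKT point of (3.1) for some $\mu^*\in\mathsf M$.*

*Proof.* *Residuals.* By (2.1), (3.4), and (3.5), there are $N^k\in N_{\mathsf P}(X^k)$ and $H^k\in\partial\mathcal F_{\mu_{k-1}}(Y^k)\times\lambda\partial\|Z^k\|_1$ such that

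$$\|N^k+\mathcal B^\top(\Lambda^{k+1})\|\le\epsilon_k,\qquad\|H^k-\Lambda^{k+1}\|\le\epsilon_k.\tag{3.7}$$

Assumption 3.1(a) makes $\{H^k\}$ bounded. Hence there is an $M$ such that, for all $k\ge1$,

$$\|\Lambda^k\|\le M,\qquad\beta_kr_k=\|\Lambda^{k+1}-\Lambda^k\|\le2M.\tag{3.8}$$

Put $c:=2\kappa M/(\kappa-1)$. For every $k\ge2$,

$$r_k\le\gamma r_{k-1}+c\Big(\frac1{\beta_k}-\frac1{\beta_{k+1}}\Big).\tag{3.9}$$

Indeed, if $\beta_{k+1}=\beta_k$, this is the test in (3.6). Otherwise the last term equals $2M/\beta_k\ge r_k$. Summing (3.9) gives $(1-\gamma)\sum_{k=2}^Kr_k\le\gamma r_1+c/\beta_2$ for all $K$, so $\sum_kr_k<\infty$.

*Boundedness.* Let $g_k:=G_{\mu_k}(U^k)$. For $k\ge2$, we have $\beta_kr_{k-1}\le2\kappa M$ by (3.8), so (3.3) gives

$$g_k-g_{k-1}\le\langle\Lambda^k,R^{k-1}-R^k\rangle+\frac{\beta_k}2r_{k-1}^2\le Mr_k+(1+\kappa)Mr_{k-1}.$$

The right-hand side is summable, so $\{g_k\}$ is bounded above. Since $\mathcal F_\mu\ge0$ and $\mathcal D$ is orthogonal,

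$$\|Z^k\|\le g_k/\lambda,\qquad\|X^k\|\le\|Z^k\|+r_k,\qquad\|Y^k\|\le\|X^k\|+r_k.$$

Thus the iterates are bounded.

*Accumulation points.* Let $(X^k,U^k)\to(X^*,U^*)$ along a subsequence. The limit is feasible because $\mathsf P$ is closed and $r_k\to0$. By boundedness, refine the subsequence so that $\Lambda^{k+1}\to\Lambda^*$ and $Y^{k-1}$ converges. By Assumption 3.2, refine it again so that $\mu_{k-1}\to\mu^*$. Then (3.7) gives $N^k\to-\mathcal B^\top(\Lambda^*)$ and $H^k\to\Lambda^*$. The graphs of $N_{\mathsf P}$, $\partial\|\cdot\|_1$, and $(\mu,Y)\mapsto\partial\mathcal F_\mu(Y)$ are closed, so (3.2) holds at $(X^*,U^*,\Lambda^*)$ with $\mu=\mu^*$. ∎

### 3.4. The semicontinuity assumption

This subsection concerns the statement of the theorem and plays no part in its proof. Read literally, [8, Assumption 4.5] requires only that $\mu\mapsto\partial\mathcal F_\mu(Y)$ be upper semicontinuous for each fixed $Y$. The last step of the proof in [8] takes a limit in $\partial\mathcal F_{\mu_{k-1}}(Y^k)$, and so uses Assumption 3.1(b). The gap between pointwise and graphical limits of set-valued mappings is well known [3]. The next example shows that it matters here: no proof can obtain the KKT assertion from the pointwise condition.

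**Example 3.4.** Let $m=n=1$ and $\lambda>0$, and let the second and third entries of the tensor be observed to be zero. Then $\mathsf P=\mathbb RE$, where $E$ is the flattening of $(1/\sqrt2,0,0)$. We have $\|E\|=1$, $\|E\|_*=\sqrt2$, and $\sqrt2E\in\partial\|\cdot\|_*(tE)$ for $t>0$. The normal cone of $\mathsf P$ is $E^\perp$. Put

$$a:=\lambda\|\mathcal D(E)\|_1,\qquad W:=\lambda\operatorname{sgn}(\mathcal D(E)).$$

Choose a smooth $\varphi:\mathbb R\to[0,\infty)$ with compact support in $(0,1)$ and $\varphi'(1/2)=-(a+\sqrt2)$. On $\mathsf M=[0,\infty)$ define the spectral functions

$$\mathcal F_0(Y):=\|Y\|_*,\qquad\mathcal F_\mu(Y):=\|Y\|_*+\mu\,\varphi\Big(\frac{\|Y\|-1}{\mu}\Big)\quad(\mu>0).$$

The added term is smooth in $Y$, and its gradient has norm at most $\max|\varphi'|$. For fixed $Y$, this gradient is continuous in $\mu$ and vanishes for all small $\mu$. So Assumption 3.1(a) and the pointwise condition hold. The update $\mu_k:=\big|\|Y^k\|-1\big|$ satisfies Assumption 3.2.

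Let $s_k:=2^{-k}$, $\gamma=1/2$, $\epsilon_k=2s_k$, and $\beta_k=1$. For $k\ge0$ set

$$X^k=E,\quad Y^k=(1+s_k)E,\quad Z^k=\mathcal D(E),\quad\Lambda^{k+1}=((s_k-a)E,\,W).$$

Then $\mu_k=s_k$ and $R^k=(-s_kE,0)$, so (3.5) and (3.6) hold. The inclusions

$$aE-\mathcal D^\top(W)\in N_{\mathsf P}(E),\qquad-aE\in\partial\mathcal F_{\mu_{k-1}}(Y^k),\qquad W\in\lambda\partial\|Z^k\|_1$$

give the subgradient $(s_kE,-s_kE,0)$ of the augmented Lagrangian, by the equality case of (2.1). This proves (3.4). For $j\in\{k-1,k\}$, since $\varphi(1)=0$,

$$L_{1,\mu_j}(X^j,U^j;\Lambda^k)=\sqrt2+a+(\sqrt2+a-s_{k-1})s_j+\tfrac12s_j^2.$$

This increases with $s_j$, which proves (3.3). The sequence therefore meets every requirement of Algorithm 3.1.

Its primal limit is $(E,E,\mathcal D(E))$, and $\partial\mathcal F_\mu(E)=\partial\|\cdot\|_*(E)$ for every $\mu$. A subgradient of a norm, paired with its base point, gives the value of the norm. So any $\Lambda$ satisfying the second inclusion in (3.2) has $\langle\mathcal B^\top(\Lambda),E\rangle=\sqrt2+a>0$, which violates the first. The limit is not a KKT point for any $\mu$.

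## 4. Nonconvex spectral functions

The usual rank surrogates, convex or not, do not increase when the matrix is shrunk. For such surrogates, each iterate can be bounded from its own stationarity condition. The device is to pair that condition with the iterate, as in the standard a priori estimate for coercive variational inequalities [10].

**Theorem 4.1.** *Suppose that every $\mathcal F_\mu$ is finite and satisfies $\mathcal F_\mu(tY)\le\mathcal F_\mu(Y)$ for all $Y$ and $t\in[0,1]$. Then Theorem 3.3, with the same assumptions, remains true when the descent test (3.3) is omitted from Algorithm 3.1.*

*Proof.* The test was used only to bound $\{X^k,U^k\}$. Thus (3.7) still holds, $\{H^k\}$ is bounded, and $\sum_kr_k<\infty$.

If $H$ is a regular subgradient of $\mathcal F_\mu$ at $Y$, then

$$0\ge\mathcal F_\mu(tY)-\mathcal F_\mu(Y)\ge-(1-t)\langle H,Y\rangle+o(1-t)\qquad(t\uparrow1).$$

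So $\langle H,Y\rangle\ge0$, and this extends by limits to all $H\in\partial\mathcal F_\mu(Y)$. Also, $\langle V,Z\rangle=\|Z\|_1$ for $V\in\partial\|Z\|_1$. For a fixed $\bar X\in\mathsf P$, it follows that

$$\lambda\|Z^k\|_1\le\langle H^k,U^k\rangle=\langle N^k+\mathcal B^\top(H^k),X^k-\bar X\rangle+\langle H^k,\mathcal B(\bar X)-R^k\rangle,$$

where $\langle N^k,X^k-\bar X\rangle=0$ because $\mathsf P$ is affine.

The last term is bounded. Since $\mathcal B$ has operator norm $\sqrt2$, (3.7) gives $\|N^k+\mathcal B^\top(H^k)\|\le3\epsilon_k$. Together with $\|X^k\|\le\|Z^k\|_1+r_k$, this yields

$$(\lambda-3\epsilon_k)\|X^k\|\le C$$

for a constant $C$. As $\epsilon_k\to0$, the sequence $\{X^k\}$ is bounded, and so is $U^k=\mathcal B(X^k)-R^k$. ∎

We now recover [8, Theorem 5.8], without requiring the weight update to pass a descent test.

**Corollary 4.2.** *Let $\lambda>0$. Let the surrogate be the $\varepsilon$-sparsity index, a weighted nuclear norm with fixed nonnegative weights, or $\mathcal F_\mu=\|\cdot\|_{\mu,*}$ with the adaptive weights*

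$$(\mu_k)_i=\frac{c_i(Y^k)}{\sigma_i(Y^k)+\varepsilon},\qquad i=1,\dots,p,$$

*where $\varepsilon>0$ is fixed and each $c_i:\mathbb E\to[0,\infty)$ is continuous and bounded. Then every sequence generated by Algorithm 3.1, with or without (3.3), is bounded, and each accumulation point of $\{X^k,U^k\}$ is a KKT point of (3.1) for some $\mu^*$.*

*Proof.* All these surrogates are finite and nondecreasing along rays. It remains to verify Assumptions 3.1 and 3.2, which we do along the lines of [8, section 5.3]. We use three standard facts:

- $\|\sigma(Y)-\sigma(Y')\|\le\|Y-Y'\|$ for all $Y,Y'$ [9];
- subgradients of an $\ell$-Lipschitz function have norm at most $\ell$ [13, Theorem 9.13];
- $\partial(f+g)\subseteq\partial f+\partial g$ for Lipschitz functions $f$ and $g$ [13, Exercise 10.10].

By the first fact, $\|\cdot\|_{*,\varepsilon}$ is $(\sqrt p/\varepsilon)$-Lipschitz, and $\|\cdot\|_{\mathbf w,*}$ is $\|\mathbf w\|$-Lipschitz for every $\mathbf w\in\mathbb R^p$. This settles the first two classes, for which $\mathsf M$ is a single point.

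The adaptive weights lie in a compact box $\mathsf M\subset[0,\infty)^p$, which gives Assumptions 3.1(a) and 3.2. Since $\mathcal F_\nu=\mathcal F_\mu+\|\cdot\|_{\nu-\mu,*}$, we have

$$\partial\mathcal F_\nu(Y)\subseteq\partial\mathcal F_\mu(Y)+\{H:\|H\|\le\|\nu-\mu\|\}\quad\text{for all }Y.$$

This inclusion is uniform in $Y$, and the graph of $\partial\mathcal F_\mu$ is closed for each fixed $\mu$. Assumption 3.1(b) follows, and Theorem 4.1 applies. ∎

## 5. Conclusions

The convergence theorem of He, Hu, and Huang rests on inequality (3.9): any failure of the residual to contract is paid for by a decrease in the reciprocal penalty parameter. For $\lambda>0$ and nonnegative surrogates with uniformly bounded subgradients, this gives boundedness and asymptotic feasibility together. The KKT property then follows from compactness of the parameters and joint closedness of the subdifferential, and the latter cannot be weakened to pointwise semicontinuity. For the three classes of surrogates considered in [8], these assumptions hold and the descent test is unnecessary.
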